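# Optimal Convergence Rates of Sketching Methods for Regularized Least-Squares Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a sketch with $m$ rows, the iterative Hessian sketch reduces the error in ridge regression by a factor $d_e/m$ per gradient evaluation, where $d_e$ is the effective dimension. We study how fast an arbitrary method can converge with the same resources. The method may be randomized, may choose its sketch adaptively, and obeys no span assumption. The governing quantity is the trace $d_2\le d_e$ of the squared hat matrix. For inverse Wishart problems with any scale matrix and $m_0$ excess degrees of freedom, the optimal rate in high dimension is exactly $d_2/(m+m_0+d_2)$. It follows that the worst-case rate over problems of effective dimension $k$ lies between $k/(m+k)$ and $k/m$, and we obtain a similar lower bound near every given problem. We then construct a momentum method that attains the rate $d_2/m$ on arbitrary data from a single sketch. Finally, we show that the classical rate $d/m$ for unregularized problems is not optimal: rescaling the triangular factor of the sketch reduces the condition number from order $m/(m-d)$ to order $\sqrt{m/(m-d)}$.

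## 1 Introduction

Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\nu>0$, and consider
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2+\tfrac{\nu^2}{2}\|x\|^2\Big\}.$$
Write $\Sigma:=A^\top A$ and $H:=\Sigma+\nu^2I$. We measure error by $\delta(x):=f(x)-f(x^*)=\frac12\|x-x^*\|_H^2$.

Randomized preconditioning [5] and the iterative Hessian sketch (IHS) [2] access the data in two ways. They form a sketch $SA$ with $m\ll n$ rows, and they evaluate gradients of $f$. With the preconditioner $H_S:=A^\top S^\top SA+\nu^2I$ and heavy-ball momentum, the error after $t$ iterations is about $(d_e/m)^t$, where $d_e:=\operatorname{tr}(\Sigma H^{-1})$ [3]. Lacotte and Pilanci [1] proved sharp Gaussian eigenvalue bounds for $H_S$ and showed how to choose $m$ without knowing $d_e$.

This leaves open whether the rate is a property of the preconditioner or of the information in the sketch. For $\nu=0$, the rate $d/m$ is known to be asymptotically optimal for Gaussian sketches among methods that stay in the span of the preconditioned gradients $H_S^{-1}\nabla f(x_j)$ [4]. However, a solver holds all of $SA$ and can use it in other ways. We therefore ask: *what is the best rate that any method can obtain from $m$ sketched rows and $t$ gradients?*

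The answer depends on
$$d_2:=\operatorname{tr}\big[(\Sigma H^{-1})^2\big]=\sum_j\frac{\sigma_j^4}{(\sigma_j^2+\nu^2)^2},$$
where the $\sigma_j$ are the singular values of $A$. We always have $d_2\le d_e$, and the ratio $d_e/d_2$ can be arbitrarily large.

### 1.1 Notations

We write $\|x\|_M^2=x^\top Mx$ and $a_+=\max\{a,0\}$. For matrices, $\|\cdot\|$ is the operator norm. We set $D^2:=\Sigma H^{-1}$. The theorems of [1] use $\operatorname{tr}D^2/\|D\|^2$ as the effective dimension, which is at least our $d_e$. For an integer $N\ge p$, the notation $\Sigma\sim\mathrm{IW}_p(N,\Psi)$ means that $\Sigma^{-1}$ is a $p\times p$ Wishart matrix with $N$ degrees of freedom and scale $\Psi^{-1}$.

### 1.2 Overview of our contributions

Our main result, Theorem 1, identifies the optimal rate among all methods for a family of random problems with a free matrix parameter. The rate $r$ satisfies
$$\frac1r=1+\frac{m+m_0}{d_2},$$
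where $m_0\ge0$ measures the prior information about $\Sigma$. Each sketched row thus adds exactly $1/d_2$ to the best possible error reduction factor.

Two lower bounds for fixed problems follow. Corollary 1 shows that, as a function of $d_e$ alone, the guarantee of [1] can be improved at most by replacing $m$ with $m+d_e$. Corollary 2 gives a lower bound in a small neighborhood of any prescribed problem. It is asymptotic to $d_2/m$ whenever $d_2$ is essentially carried by $o(m)$ singular values.

Theorem 2 gives a method that attains the rate $d_2/m$ with no prior information. It uses one sketch and one gradient per iteration, and its sketch may have fewer than $d_e$ rows. Together with Corollary 2, this determines the local minimax rate, including its leading constant.

We do not determine the exact worst-case rate at a fixed ratio $k/m$. Proposition 1 in Appendix A shows that it is not always $k/m$, so some additive term in the lower bound is necessary. Our results concern large $m$ and exact arithmetic. The constants are not optimized, and we report no experiments.

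### 1.3 Other related work

Information-theoretic lower bounds for estimators that see only $(SA,Sb)$ appear in [2, 6]. Lower bounds for methods that see only matrix-vector products appear in [7, 8]. Our setting combines both resources. The idea of choosing a matrix ensemble that reproduces itself after each query is due to Braverman, Hazan, Simchowitz and Woodworth [7], who used Wishart matrices. We use inverse Wishart matrices because they also reproduce themselves after sketching. The optimal method in Theorem 1 is close in spirit to Bayesian linear solvers [17].

The solvers of [9, 10] reduce the arithmetic cost of sketched preconditioning, which is a different question from the rate at a given sketch size.

Our method uses the shifted regularization $\nu^2(1-d_e/m)$, introduced for debiasing in [11] and estimated from the sketch in [12]. Negative shifts, and the role of second-order traces in the variance of a sketched inverse, are studied in [13]. The preprint [14] also considers Hessian sketches below the effective dimension. We claim no novelty for the quantity $d_2$ or for the use of such sketches. Theorem 2 contributes the sharp rate for a single sketch that is reused indefinitely. Its proof uses a quadratic pencil of the kind found in the Ihara–Bass formula for non-backtracking matrices [16], together with the matrix concentration theorem of [15].

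## 2 Preliminaries

**Definition 1.** An *$(m,t)$-method* is a randomized procedure that receives $\nu$, $b$ and $A^\top b=-\nabla f(0)$. It may request $m$ rows $s^\top A$ with $s\in\mathbb R^n$, and $t$ gradients $\nabla f(x)$ with $x\in\mathbb R^d$, adaptively and in any order. It then returns a point $\hat x$. Its computation is unrestricted.

The definition covers Gaussian, Hadamard and sparse embeddings, combined with any preconditioner and any update rule. It also covers refreshed sketches, with $m$ the total number of rows. It does not cover sketches chosen through other access to $A$. Some such restriction is needed, since the $d$ rows of a QR factor of $A$ determine $H$.

We use two standard facts. The second follows from the first and the decomposition of a partitioned Wishart matrix [19, Theorem 3.2.10].

**(W1)** Let $\Sigma\sim\mathrm{IW}_p(N,\Psi)$. Then $T^\top\Sigma T\sim\mathrm{IW}_p(N,T^\top\Psi T)$ for invertible $T$. If $\zeta\mid\Sigma\sim\mathcal N(0,\Sigma)$, then $\Sigma\mid\zeta\sim\mathrm{IW}_p(N+1,\Psi+\zeta\zeta^\top)$.

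**(W2)** Let $\Sigma\sim\mathrm{IW}_p(N,\omega^{-1}I)$ and let $e$ be a unit vector. Write
$$\Sigma=\alpha(e+k)(e+k)^\top+\Sigma',\qquad k\perp e,\quad\Sigma'e=0 .$$
Then $\alpha\overset d=1/(\omega\chi^2_{N-p+1})$ and $k\overset d=\xi/\chi_{N-p+2}$, where $\xi$ is an independent standard Gaussian vector in $e^\perp$. Given $(\alpha,k)$, the matrix $\Sigma'$ has law $\mathrm{IW}_{p-1}(N+1,\omega^{-1}(I+kk^\top))$ on $e^\perp$.

We also use the following bound [23]. If $\xi$ is standard Gaussian and $0\preceq M\preceq I$, then
$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>2\sqrt{x\operatorname{tr}M}+2x\big)\le2e^{-x}.\tag{1}$$

**Definition 2 (Inverse Wishart problems).** Fix $\Theta\succ0$, $g\in\mathbb R^d$ and an integer $m_0\ge0$. Draw $\Sigma\sim\mathrm{IW}_d(d+m_0,\Theta)$. Independently, draw a Haar-distributed $U\in\mathbb R^{(n-1)\times d}$ with orthonormal columns. For $\beta>0$, set
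$$A=\begin{bmatrix}g^\top/\beta\\ U(\Sigma-gg^\top/\beta^2)^{1/2}\end{bmatrix},\qquad b=(\beta,0,\dots,0)^\top .$$
Then $A^\top A=\Sigma$ and $A^\top b=g$. The square root exists with probability tending to one as $\beta\to\infty$. When it does not exist, we replace it by zero.

## 3 Sharp convergence rates for arbitrary methods

The proofs for this section are in Appendices B.1 and B.2.

**Theorem 1.** *For every $K\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C=C(K,\varepsilon)$ with the following property. Let $m\ge C\log(2d)$ and $t\le m/C$. Draw $(A,b)$ as in Definition 2, with $n$ and $\beta$ sufficiently large in terms of the other parameters, and set*
$$r:=\frac{d_2}{m+m_0+d_2}.$$

*(a) Every $(m,t)$-method satisfies*
$$\mathbb P\Big(d_e\le Km\ \text{ and }\ \delta(\hat x)<C^{-1}(r-\varepsilon)_+^{t+1}\,\|Ax^*\|^2\Big)\le\varepsilon .$$

*(b) Some $(m,t)$-method, which depends on $\Theta$ and $m_0$, satisfies*
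$$\mathbb P\Big(d_e\le Km\ \text{ and }\ \delta(\hat x)>C\,(r+\varepsilon)^{t}\,\delta(0)\Big)\le\varepsilon .$$

The matrix $\Theta$ is arbitrary, and $d$ may be exponentially large in $m$. The condition $d_e\le Km$ holds automatically when $d\le Km$. The two prefactors are related by $2\delta(0)=\|Ax^*\|^2+\nu^2\|x^*\|^2$. A condition on $n$ is necessary, because $m=n$ rows reveal $A$.

### 3.1 The worst case

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $1\le k\le m$, $m\ge C$ and $t\le m/C$. For every $(m,t)$-method there is a problem with $d=k$, and hence $d_2\le d_e\le k$, on which*
$$\delta(\hat x)\ge C^{-1}\Big(\frac{k}{m+k}-\varepsilon\Big)_+^{t+1}\delta(0)$$
*with probability at least $1-\varepsilon$.*

A Gaussian sketch with about $k/\rho$ rows guarantees the rate $\rho$ on problems of effective dimension $k$ [1]. For $\rho<1/2$, Corollary 1 shows that every method needs about $k/\rho-k$ rows or more.

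### 3.2 The local case

**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $m\ge C$ and $t\le m/C$. Fix $\Sigma_\circ\succ0$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, a vector $g$, a radius $\theta\in(0,\frac12]$ and an integer $1\le p\le\min\{d,m\}$. Let $\Pi$ project onto the first $p$ eigenvectors, and let $d_{2,p}:=\sum_{j\le p}\sigma_j^4/(\sigma_j^2+\nu^2)^2$.*

*For every $(m,t)$-method there is a problem with $A^\top b=g$ and $(1-\theta)\Sigma_\circ\preceq A^\top A\preceq(1+\theta)\Sigma_\circ$ on which*
$$\delta(\hat x)\ge C^{-1}\Big(\frac{(1-\theta)^2\,d_{2,p}}{m+\lceil100p/\theta^2\rceil}-\varepsilon\Big)_+^{t+1}\|A\Pi x^*\|^2$$
*with probability at least $1-\varepsilon$.*

Here the method may know $\Sigma_\circ$. Taking $p=d$ gives the rate $(1-O(\theta))\,d_2/m$ for every spectrum once $m/d$ is large. Spectral decay allows $m$ to be much smaller than $d$.

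**Remark 3.1.** Let $\sigma_j^2=j^{-a}$ with $a>1/2$. Take $\nu^2=k^{-a}$, $d=Lk$ and $m\approx d_2/\rho$, and let $k\to\infty$. The integral $\int_0^\infty(1+x^a)^{-2}dx$ is finite, so some $p=O(k)$ captures a fraction $1-\theta$ of $d_2$, uniformly in $L$. For small $\rho$, Corollary 2 and Theorem 2 below then show that the local minimax rate is $(1+O(\theta))\,d_2/m$. As $L\to\infty$, the ratio $d_e/d_2$ tends to $a/(a-1)$ when $a>1$, and to infinity when $a\le1$.

## 4 A method free of prior information

The following method takes a target rate $\rho\in(0,1)$ and computes its remaining parameter from the sketch.

> **Algorithm 1: IHS with matrix momentum.**
>
> 1. Set $B=SA/\nu$. Find the unique $s>-\lambda_{\min}(BB^\top)$ such that $\operatorname{tr}(BB^\top+sI)^{-1}=m$.
> 2. Set $x_{-1}=x_0=0\in\mathbb R^d$ and $y_{-1}=0\in\mathbb R^m$. Set $\mu_0=1$, and $\mu_t=1-\rho$ for $t\ge1$.
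> 3. For $t=0,1,\dots$, compute $h_t=\mu_t\nabla f(x_t)/\nu^2$ and
> $$y_t=-(BB^\top+sI)^{-1}\big[Bh_t+\rho B(x_t-x_{t-1})+(1-s-\rho)y_{t-1}\big],$$
> $$x_{t+1}=x_t-h_t-B^\top y_t .$$

For a Gaussian sketch, $s$ is close to $1-d_e/m$, so it can be negative. In the special case $s=1-\rho$, the update for $t\ge1$ reads
$$x_{t+1}=x_t-(1-\rho)^2\hat H^{-1}\nabla f(x_t)+\rho\,\hat H^{-1}A^\top S^\top SA\,(x_t-x_{t-1}),$$
where $\hat H=A^\top S^\top SA+s\nu^2I$. This is the heavy-ball IHS update, with the momentum damped in directions where the regularizer dominates.

### 4.1 Convergence guarantees

We take $S=GS_1$, where $G$ has $m$ rows and independent $\mathcal N(0,1/m)$ entries. The matrix $S_1$ is an optional fast embedding. Set $Q:=H^{-1/2}A^\top S_1^\top S_1AH^{-1/2}$. The proof of the next result is in Appendix B.3.

**Theorem 2.** *For every $\rho,\varepsilon\in(0,1)$ and $K\ge1$ there is a constant $C$ with the following property. Suppose that*
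$$m\ge\max\Big\{(1+\varepsilon)\frac{d_2}{\rho},\ \frac{d_e}{K},\ C\log^3(2d)\Big\}.$$
*Let $S_1=I$, or more generally let $S_1$ satisfy $\|Q-D^2\|\le1/C$ and $\operatorname{tr}Q\le Km$. Then, with probability at least $1-e^{-m/C}$, Algorithm 1 satisfies*
$$\delta(x_t)\le C\rho^t\,\delta(0)\qquad\text{for all }t\ge0\text{ and all }b .$$

**Remark 4.1.** The theorem applies even when $H_S$ is a poor preconditioner. Let $S$ be Gaussian with $m<d$, and set $Y=SAH^{-1/2}$. The matrix $H^{-1/2}H_SH^{-1/2}=I-D^2+Y^\top Y$ has an eigenvalue at most $1$. It also has an eigenvalue at least $\|Y\|_F^2/m\approx d_e/m$. Theorem 2 allows this ratio to be any constant, at no cost in the rate.

### 4.2 Time and space complexity

Fix $\rho$, $\varepsilon$ and $K$. A subsampled randomized Hadamard transform $S_1$ with $\widetilde O(m)$ rows satisfies $\|Q-D^2\|\le1/C$ with high probability [1, 22]. Since $\mathbb E\operatorname{tr}Q=d_e$, the trace condition holds with probability $0.99$ after multiplying $K$ by $100$. The setup then costs $\widetilde O(nd+m^2d+m^3)$ operations, and each iteration costs $O(nd+md+m^2)$. The iterations store $O(md+m^2)$ numbers in addition to the data.

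## Appendix A. Additional results

The rate $d/m$ of [4] can be beaten on every matrix by leaving the span of the usual preconditioned gradients. The idea of reweighting a Cholesky factor comes from the covariance estimator of James and Stein [18].

**Proposition 1.** *Let $A$ have rank $d$, and let $S$ be Gaussian with $m\ge d+2$ rows. Let $R$ be the triangular QR factor of $SA$, and set $\Delta=\operatorname{diag}\big((m-j)^{-3/4}\big)_{j\le d}$. With probability at least $0.9$, the condition number of $A(\Delta R)^{-1}$ is at most $C\sqrt{m/(m-d)}$, for a universal constant $C$.*

*Proof.* Scale $S$ to have standard Gaussian entries. Let $A=UR_A$ be a QR factorization, and let $T$ be the triangular factor of the Gaussian matrix $SU$. Then $R=TR_A$, so the condition number equals $\|\Delta T\|\,\|T^{-1}\Delta^{-1}\|$.

Partition the indices into blocks $J_q=\{j\le d:q\le m-j<2q\}$, where $q=2^i(m-d)$ and $i\ge0$. Let $j_-$ and $j_+$ be the first and last indices of a nonempty block.

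The rows $J_q$ of $T$ are supported in the trailing block that starts at $j_-$. This block is distributed as the triangular factor of a Gaussian matrix with $m-j_-+1\le2q$ rows. Its expected norm is therefore at most $2\sqrt{2q}$.

The columns $J_q$ of $T^{-1}$ are supported in the inverse of the leading $j_+\times j_+$ block of $T$. That inverse has the same norm as the pseudoinverse of an $m\times j_+$ Gaussian matrix. Its expected norm is at most $e\sqrt m/(m-j_+)\le e\sqrt m/q$ [21, Proposition 10.2].

Summing geometric series gives
$$\mathbb E\|\Delta T\|\le\sum_q2\sqrt2\,q^{-1/4}\le C(m-d)^{-1/4},$$
$$\mathbb E\|T^{-1}\Delta^{-1}\|\le\sum_q(2q)^{3/4}\,\frac{e\sqrt m}{q}\le C\sqrt m\,(m-d)^{-1/4}.$$
Two applications of Markov's inequality finish the proof. ∎

With this preconditioner, the conjugate gradient method has rate at most $1-c\sqrt{1-d/m}$. This is smaller than $d/m$ when $d/m$ is close to one.

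The same bound holds for $\nu>0$. The proof gives a known scalar $c'$ such that $M=c'(\Delta R)^\top\Delta R$ satisfies $M\preceq\Sigma\preceq C\frac m{m-d}M$. These inequalities remain true after adding $\nu^2I$ to both $M$ and $\Sigma$. In particular, Corollary 1 would be false with $k/m$ in place of $k/(m+k)$.

## Appendix B. Proof of main results

### B.1 Proof of Theorem 1

Let $\eta>0$ be small in terms of $K$ and $\varepsilon$, and choose $C$ afterwards, so that $t+1\le\eta m$. Constants in $O(\cdot)$ depend only on $K$. "With high probability" means with probability at least $1-e^{-cm}$, where $c=c(K,\eta)>0$.

We may assume that $d>t+1$. Otherwise $r\le\eta$, and part (a) is trivial. The argument for part (b) below still applies, and stops with the exact solution if the dimension reaches zero.

**Step 1: reduction to Gaussian rows.** The first row of $A$ is known. We may therefore assume that the requested vectors $s$ are orthonormal and supported on the last $n-1$ coordinates.

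The gradients do not depend on $U$. Condition on $\Sigma$ and on the random seed of the method. By invariance of the Haar measure, the successive rows $s^\top U$ have the law of the first $m$ rows of $U$, however the vectors $s$ are chosen. After multiplication by $\sqrt n$, these rows converge in total variation to independent standard Gaussian vectors as $n\to\infty$ [20]. In addition, $\mathcal N(0,\Sigma-gg^\top/\beta^2)$ converges in total variation to $\mathcal N(0,\Sigma)$ as $\beta\to\infty$.

At a cost of $\varepsilon/4$ in probability, uniformly over methods, we may thus work in the following experiment. The method first receives independent samples $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,\Sigma)$, and then makes $t$ queries $v\mapsto\Sigma v$. By (W1),
$$\Sigma\mid\zeta_1,\dots,\zeta_m\sim\mathrm{IW}_d(d+\ell,\Psi_0),\qquad\ell:=m+m_0,\qquad\Psi_0:=\Theta+\sum_i\zeta_i\zeta_i^\top .$$
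From now on we condition on the samples and the seed.

**Step 2: the rate in terms of $\Psi_0$.** Let $\omega>0$ solve
$$\frac1\omega=\ell+\operatorname{tr}E_0,\qquad E_0:=\omega\Psi_0(\omega\Psi_0+\nu^2I)^{-1}.$$
The left side decreases from $\infty$ to $0$ and the right side increases, so the solution exists and is unique. Define
$$e_j:=\operatorname{tr}E_0^j,\qquad a_j:=\frac{e_j}{\ell}\quad(j=1,2),\qquad\bar r:=\frac{a_2+a_1^2}{(1+a_1)^2}<1 .$$
The following lemma is proved in Appendix C.1.

**Lemma 1.** *With high probability, $|d_e-e_1|\le2\eta e_1$. If $e_1\le2Km$, then also $r=\bar r+O(\sqrt\eta)$ with high probability.*

If $e_1>2Km$, then $d_e>Km$ with high probability, and there is nothing to prove. We therefore assume that $e_1\le2Km$, so that $a_2\le a_1\le2K$.

**Step 3: the state after $i$ queries.** We show that after $i$ queries the method faces a system $H_ix=g_i$ of dimension $p=d-i$, with $H_i=\Sigma_i+\Lambda_i$. The vector $g_i$ and the matrices $\Lambda_i,\Psi_i\succ0$ are known. Conditionally on the past,
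$$\Sigma_i\sim\mathrm{IW}_p(p+\ell+2i,\Psi_i).$$
This holds for $i=0$, with $\Sigma_0=\Sigma$, $\Lambda_0=\nu^2I$ and $g_0=g$.

Let $x_i^*=H_i^{-1}g_i$, and define
$$M_i:=\omega\Psi_i+\Lambda_i,\qquad E_i:=\omega\Psi_i^{1/2}M_i^{-1}\Psi_i^{1/2},\qquad\bar x_i:=M_i^{-1}g_i,\qquad\Phi_i:=\omega\,\bar x_i^\top\Psi_i\bar x_i .$$
The potential $\Phi_i$ and the spectrum of $E_i$ are invariant under linear changes of variables. We call the coordinates *normalized* if $\omega\Psi_i=I$. In such coordinates, $E_i=M_i^{-1}\preceq I$ and $\Phi_i=\|\bar x_i\|^2$.

Work in normalized coordinates, and let $e$ be the unit direction of the next query. If the query is zero, we reveal the answer in an arbitrary direction, which can only help the method. The answer reveals exactly the pair $(\alpha,k)$ of (W2). Write
$$H_i=\Sigma'+\tilde\Lambda,\qquad\tilde\Lambda:=\Lambda_i+\alpha(e+k)(e+k)^\top .$$
Let $\pi$ be the projection onto $e^\perp$. Eliminating the coordinate along $e$ gives the next state, on $e^\perp$:
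$$\Sigma_{i+1}=\Sigma',\qquad\omega\Psi_{i+1}=I+kk^\top,\qquad\Lambda_{i+1}=\tilde\Lambda-\frac{\tilde\Lambda ee^\top\tilde\Lambda}{e^\top\tilde\Lambda e},\qquad g_{i+1}=g_i-\frac{e^\top g_i}{e^\top\tilde\Lambda e}\,\tilde\Lambda e .$$
By (W2), $\Sigma_{i+1}$ has the stated conditional law. A later query $\Sigma_iv$ is equivalent to the query $\Sigma_{i+1}\pi v$.

The matrix $H_{i+1}$ is the Schur complement of $H_i$. Hence $x^*_{i+1}=\pi x_i^*$, and for all $x$,
$$\|x-x_i^*\|_{H_i}\ge\|\pi x-x_{i+1}^*\|_{H_{i+1}}.\tag{2}$$
Equality holds when $e^\top(H_ix-g_i)=0$. The method can enforce this condition for any prescribed $\pi x$, because it knows $H_ie$.

Finally, $\operatorname{tr}(\Sigma_{i+1}H_{i+1}^{-1})=\operatorname{tr}(\Sigma'H_i^{-1})\le\operatorname{tr}(\Sigma_iH_i^{-1})$. Therefore
$$\operatorname{tr}(\Sigma_iH_i^{-1})\le d_e\qquad\text{for all }i.\tag{3}$$

**Step 4: the effect of one query.**

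**Lemma 2.** *Let $i\le t$. Conditionally on the past, with high probability and in normalized coordinates,*
$$\Phi_{i+1}=\Phi_i-(1-\bar r)\langle e,\bar x_i\rangle^2+O(\eta)\,\Phi_i .$$

*Proof.* We drop the index $i$. Set $J:=I-ee^\top+kk^\top$ and
$$\tilde M:=J+\tilde\Lambda=M+(\alpha-1)ee^\top+\alpha(ek^\top+ke^\top)+(\alpha+1)kk^\top .$$
Since $Je=0$, the matrix $M_{i+1}$ is the Schur complement of $\tilde M$. With $\tilde x:=\tilde M^{-1}g$, we obtain $\bar x_{i+1}=\pi\tilde x$ and $\Phi_{i+1}=\|\tilde x\|_J^2$.

The nonzero eigenvalues of $E_{i+1}$ are those of $J^{1/2}\tilde M^{-1}J^{1/2}$. Both $J^{1/2}-I$ and $\tilde M^{-1}-E$ have rank at most $2$, so this matrix differs from $E$ by a matrix of rank at most $6$. Both spectra lie in $[0,1]$. By interlacing and induction, $|\operatorname{tr}E_i^j-e_j|\le6i$ for $j=1,2$.

Recall that $1/\omega=\ell(1+a_1)$ and $i+1\le\eta\ell$. By (W2), the bound (1) and Gaussian tail bounds, the following hold with high probability:
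$$\alpha=1+a_1+O(\eta),\qquad k^\top E^jk=a_j+O(\eta)\quad(j=1,2),$$
$$|\langle k,v\rangle|\le\eta\|v\|\qquad\text{for }v\in\{\bar x,\ E\bar x,\ Ee\}.$$

Put $c:=\langle e,\bar x\rangle/(1+a_1)$ and $y:=\bar x-cEk$. We show that $y$ approximates $\tilde x$. The estimates above give
$$y_e:=\langle e,y\rangle=(1+a_1)c+O(\eta)\|\bar x\|,\qquad y_k:=\langle k,y\rangle=-a_1c+O(\eta)\|\bar x\| .$$
Since $My=g-ck$,
$$\tilde My-g=\big[(\alpha-1)y_e+\alpha y_k\big]e+\big[\alpha y_e+(\alpha+1)y_k-c\big]k .$$
The leading terms in the two brackets are
$$c\,[a_1(1+a_1)-(1+a_1)a_1]=0\qquad\text{and}\qquad c\,[(1+a_1)^2-(2+a_1)a_1-1]=0 .$$
Both brackets are therefore $O(\eta)\|\bar x\|$.

Moreover, $\tilde M\succeq kk^\top$ and $\tilde M\succeq\alpha(e+k)(e+k)^\top$. Thus $\|k\|_{\tilde M^{-1}}\le1$ and $\|e\|_{\tilde M^{-1}}\le1+\alpha^{-1/2}$. Using $J\preceq\tilde M$, we obtain
$$\|y-\tilde x\|_J\le\|\tilde My-g\|_{\tilde M^{-1}}=O(\eta)\|\bar x\| .$$
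It remains to compute
$$\|y\|_J^2=\|y\|^2-y_e^2+y_k^2=\|\bar x\|^2+c^2\big[a_2-(1+a_1)^2+a_1^2\big]+O(\eta)\|\bar x\|^2 .$$
The middle term equals $-(1-\bar r)\langle e,\bar x\rangle^2$. ∎

Since $\langle e,\bar x_i\rangle^2\le\Phi_i$, every query gives $\Phi_{i+1}\ge(\bar r-O(\eta))\Phi_i$. The query $\bar x_i$ gives $\Phi_{i+1}\le(\bar r+O(\eta))\Phi_i$.

**Step 5: from the potential to the error.** The next lemma is proved in Appendix C.1.

**Lemma 3.** *There is a constant $C_1=C_1(K)$ such that the following hold for each $i\le t+1$.*

*(i) With high probability, $\|x_i^*\|_{H_i}^2\ge\Phi_i/C_1$.*

*(ii) Outside an event of probability $\varepsilon/4$, the inequality $d_e\le Km$ implies*
$$\|\bar x_i-x_i^*\|^2_{H_i}+\|x_i^*\|^2_{\Sigma_i}\le C_1\Phi_i/\varepsilon .$$

To prove (a), treat the output $\hat x$ as query number $t+1$. Its image in state $t+1$ is then zero. By (2), Lemmas 1, 2 and 3(i), and a union bound,
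$$2\delta(\hat x)\ge\|x^*_{t+1}\|^2_{H_{t+1}}\ge\frac{\Phi_{t+1}}{C_1}\ge\frac{(r-\varepsilon)_+^{t+1}\,\Phi_0}{C_1}.$$
When $d_e\le Km$, Lemma 3(ii) with $i=0$ gives $\Phi_0\ge\varepsilon\|Ax^*\|^2/C_1$.

To prove (b), query $\bar x_0,\dots,\bar x_{t-1}$. Return the lift of $\bar x_t$ to $\mathbb R^d$ that gives equality in (2) at every level. When $d_e\le Km$, the same lemmas give
$$2\delta(\hat x)=\|\bar x_t-x_t^*\|_{H_t}^2\le\frac{C_1}{\varepsilon}(r+\varepsilon)^t\,\Phi_0\le\frac{2C_1^2}{\varepsilon}(r+\varepsilon)^t\,\delta(0).$$
In both cases the exceptional probabilities sum to at most $\varepsilon$. ∎

### B.2 Proofs of Corollaries 1 and 2

We apply Theorem 1(a) with $K=1$ and tolerance $\varepsilon/2$. Any set of problems that has probability at least $1/2$ then contains a fixed problem on which the exceptional event has probability at most $\varepsilon$.

For Corollary 1, take $d=k$, $m_0=0$, $g\ne0$ and $\Theta=\psi I$. For large $\psi$, with probability at least $1/2$ we have both $\Sigma\succeq\nu^2I$ and $r\ge k/(m+k)-\varepsilon/2$. The first inequality implies $\|Ax^*\|^2\ge\delta(0)$.

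For Corollary 2, use a block-diagonal problem in the eigenbasis of $\Sigma_\circ$. The last $d-p$ coordinates carry a fixed problem that agrees with $\Sigma_\circ$ and $g$. The first $p$ coordinates carry an inverse Wishart problem with
$$N:=\lceil100p/\theta^2\rceil,\qquad m_0=N-p,\qquad\Theta=N\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2).$$
An $(m,t)$-method for the full problem yields one for the first block, with no larger error.

With probability at least $1-2e^{-2}>1/2$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+2\le0.3\,\theta\sqrt N$ of $\sqrt N$. On this event, $(1-\theta)\Sigma_\circ\preceq A^\top A\preceq(1+\theta)\Sigma_\circ$. The quantity $d_2$ of the first block then lies between $(1-\theta)^2d_{2,p}$ and $p$. Its rate $r$ is therefore at least $(1-\theta)^2d_{2,p}/(m+N)$. ∎

### B.3 Proof of Theorem 2

We embed the problem in a family of linear systems indexed by a complex parameter $u$. The value $u=0$ gives $x^*$, while the value $u=-1$ involves only the sketch. Algorithm 1 performs analytic continuation from $-1$ to $0$, so its rate is determined by the radius of analyticity. The next lemma supplies that radius, and is proved in Appendix C.2.

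**Lemma 4.** *Fix $\rho,\varepsilon\in(0,1)$ and $K\ge1$. Let $Y\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,Q/m)$ rows, where*
$$0\preceq Q\preceq2I,\qquad\gamma:=\frac{\operatorname{tr}Q}m\le K,\qquad\gamma':=\frac{\operatorname{tr}Q^2}m\le\frac\rho{1+\varepsilon}.$$
*For $z\in\mathbb C$, define*
$$P(z):=\begin{bmatrix}I+z^2Q&zY^\top\\ zY&(1+z^2\gamma)I_m\end{bmatrix}.$$
*There is a constant $C_2=C_2(\rho,\varepsilon,K)$, and for each $\eta>0$ a constant $C=C(\rho,\varepsilon,K,\eta)$, such that the following holds. If $m\ge C\log^3(2d)$, then with probability at least $1-e^{-m/C}$,*
$$\sup_{|z|\le\rho^{-1/4}}\|P(z)^{-1}\|\le C_2,\qquad\Big|\frac1m\operatorname{tr}\big[P(\mathrm i)^{-1}\big]_{22}-1\Big|\le\eta .$$

Rescale so that $\nu=1$, and set $g=A^\top b$ and $Y=BH^{-1/2}$. We have
$$\operatorname{tr}Q^2-d_2=\operatorname{tr}\big[(Q-D^2)(Q+D^2)\big]\le2Km/C .$$
For large $C$, Lemma 4 therefore applies with $\varepsilon/2$ in place of $\varepsilon$. We choose $\eta$ small in terms of $C_2$ and $\rho$, take $C\ge1/\eta$, and work on the event of the lemma.

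Let $P_c(z)$ denote $P(z)$ with $Q$ replaced by $D^2$ and $\gamma$ replaced by a real number $c$. If $|c-\gamma|\le\sqrt\rho/(2C_2)$, a Neumann series gives $\|P_c(z)^{-1}\|\le2C_2$ for $|z|\le\rho^{-1/4}$.

**The shift.** For $u=z^2\in[-1,0]$, the block $[P_\gamma(z)^{-1}]_{22}$ is the inverse of the real symmetric matrix
$$(1+u\gamma)I-uY(I+uD^2)^{-1}Y^\top .$$
This matrix equals $I$ at $u=0$ and is invertible on the whole interval, so it stays positive definite. Since $I-D^2=H^{-1}$, its value at $u=-1$ is $BB^\top+(1-\gamma)I$.

Define $\tau(v):=\frac1m\operatorname{tr}(BB^\top+vI)^{-1}$ for $v>-\lambda_{\min}(BB^\top)$. We have shown that $1-\gamma$ lies in this domain. Lemma 4 and the resolvent identity give $|\tau(1-\gamma)-1|\le(1+2C_2^2)\eta$. By Cauchy–Schwarz, $(1/\tau)'\ge1$. Since $\tau(s)=1$, it follows that
$$|s-(1-\gamma)|\le2(1+2C_2^2)\eta .$$
For small $\eta$, we conclude that $\|P_{1-s}(z)^{-1}\|\le2C_2$ for $|z|\le\rho^{-1/4}$.

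**The family of systems.** Consider the following equations in $(x,y)$:
$$(H+u\Sigma)x-uB^\top y=g,\qquad Bx=\big(1+u(1-s)\big)y .\tag{4}$$
For $u=z^2\ne0$, they are equivalent to $P_{1-s}(z)\,(H^{1/2}x,\,-zy)=(H^{-1/2}g,\,0)$. For $u=0$, they have the unique solution $(x^*,Bx^*)$. The solution is therefore analytic on a neighborhood of the disc $|u|\le\rho^{-1/2}$, and on this disc
$$\|H^{1/2}x\|\le2C_2\|x^*\|_H .$$

Substitute $u=(w-1)/(1-\rho w)$. This maps the disc $|w|\le\rho^{-1/2}$ onto itself, and sends $w=1$ to $u=0$. Expand $x=\sum_j\xi_jw^j$ and $y=\sum_jy_jw^j$, and set $x_t:=\sum_{j<t}\xi_j$. Cauchy's estimate gives $\|\xi_j\|_H\le2C_2\rho^{j/2}\|x^*\|_H$. Since $x^*=\sum_j\xi_j$,
$$\|x_t-x^*\|_H\le\frac{2C_2}{1-\sqrt\rho}\,\rho^{t/2}\,\|x^*\|_H .$$

**Identification with Algorithm 1.** Multiply (4) by $1-\rho w$, and divide the first equation by $1-w$. This gives
$$x+B^\top y+(1-\rho)\frac{w}{1-w}(Hx-g)=g,\qquad(1-\rho w)Bx=\big(s+(1-s-\rho)w\big)y .$$
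Compare the coefficients of $w^t$, with $\xi_{-1}=0$ and $y_{-1}=0$:
$$\xi_t=-\mu_t\nabla f(x_t)-B^\top y_t,\qquad B(\xi_t-\rho\xi_{t-1})=sy_t+(1-s-\rho)y_{t-1}.$$
Since $\xi_t=x_{t+1}-x_t$, substituting the first relation into the second gives exactly the updates of Algorithm 1. ∎

## Appendix C. Proofs of concentration inequalities

### C.1 Inverse Wishart matrices: proofs of Lemmas 1 and 3

Fix a state $i$, use normalized coordinates in which $\Lambda_i=\operatorname{diag}(\lambda_j)$, and drop the index $i$. Then $\Sigma^{-1}=\omega\Gamma^\top\Gamma$, where $\Gamma$ is an $N\times p$ standard Gaussian matrix with columns $\Gamma_j$, and $N-p=\ell+2i$.

For $\tau>0$, define
$$\mathcal D(\tau):=\operatorname{tr}\big[\Sigma(\Sigma+\tau\Lambda)^{-1}\big],\qquad R:=(I_N+\tau\omega\Gamma\Lambda\Gamma^\top)^{-1}.$$
Let $R_j$ be the matrix $R$ formed without column $j$, and set $q_j:=\Gamma_j^\top R_j\Gamma_j$. The matrix $R_j$ is independent of $\Gamma_j$. It satisfies $R\preceq R_j\preceq I$ and $\operatorname{tr}R_j\le\operatorname{tr}R+1$. The Schur complement formula and a count of eigenvalues give
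$$\mathcal D(\tau)=\sum_j\frac1{1+\tau\omega\lambda_jq_j},\qquad\operatorname{tr}R=\ell+2i+\mathcal D(\tau).\tag{5}$$

*Proof of Lemma 1.* Take $i=0$ and fix $\tau$. Since $\operatorname{tr}R_j\ge\ell\ge m$, the bound (1) and a union bound over $j\le d$ show that, with high probability, every $q_j$ lies within a factor $1\pm\eta$ of $\ell+\mathcal D(\tau)$. By (5), $\mathcal D(\tau)$ then lies within a factor $1\pm2\eta$ of $F_\tau(\mathcal D(\tau))$, where
$$F_\tau(x):=\sum_j\frac1{1+\tau\omega\lambda_j(\ell+x)} .$$
The function $F_\tau$ is decreasing, so it has a unique fixed point $e(\tau)$. Considering the cases $\mathcal D(\tau)\ge e(\tau)$ and $\mathcal D(\tau)\le e(\tau)$ separately, we obtain
$$|\mathcal D(\tau)-e(\tau)|\le2\eta\,e(\tau).\tag{6}$$
Since $\mathcal D(1)=d_e$ and $e(1)=e_1$, this proves the first claim.

Now suppose that $e_1\le2Km$, and let $h=\sqrt\eta$. Define
$$e':=\sum_j\frac1{1+(1+h)\lambda_j}=e_1-h(e_1-e_2)+O(h^2e_1),$$
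$$\tau:=\frac{(1+h)(\ell+e_1)}{\ell+e'}=1+h\,\frac{\ell+2e_1-e_2}{\ell+e_1}+O(h^2).$$
Then $\tau\omega(\ell+e')=1+h$, so $e(\tau)=e'$. In terms of the singular values of $A$,
$$\frac{\tau\mathcal D(\tau)-\mathcal D(1)}{\tau-1}=\sum_j\frac{\sigma_j^4}{(\sigma_j^2+\nu^2)(\sigma_j^2+\tau\nu^2)}=(1+O(h))\,d_2 .$$
Apply (6) at $1$ and at $\tau$, and use $\tau(\ell+e')-(\ell+e_1)=h(\ell+e_1)$. This gives
$$\ell+d_2=\frac{(\ell+e_1)^2}{\ell+2e_1-e_2}+O\big((h+\eta/h)\ell\big)=\frac{\ell}{1-\bar r}+O(\sqrt\eta\,\ell).$$
The second claim follows because $1-r=\ell/(\ell+d_2)$. ∎

*Proof of Lemma 3.* By (W2), with high probability $\|\bar x\|_\Sigma^2=O(\Phi)$. On this event, $\|\bar x\|_H^2=O(\|\bar x\|_M^2)$. Since $g^\top\bar x=\|\bar x\|_M^2\ge\Phi$, Cauchy–Schwarz gives, for $\bar x\ne0$,
$$\|x^*\|_H^2\ge\frac{(g^\top\bar x)^2}{\|\bar x\|_H^2}\ge\frac{\Phi}{C_1}.$$
This proves (i).

For (ii), note that $x^*-\bar x=H^{-1}(I-\Sigma)\bar x$ and $\Sigma H^{-1}\Sigma\preceq\Sigma$. Hence
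$$\|x^*-\bar x\|_H\le\|\bar x\|_{H^{-1}}+\|\bar x\|_\Sigma,\qquad\|x^*\|_\Sigma\le\|\bar x\|_\Sigma+\|x^*-\bar x\|_H .$$
It remains to bound $\|\bar x\|_{H^{-1}}$.

Take $\tau=1$, so that $H^{-1}=\omega\Gamma^\top R\Gamma$. Let $\mathcal E=\{\mathcal D(1)\le Km\}$. By (3), this event contains $\{d_e\le Km\}$. It is invariant under sign changes of the columns of $\Gamma$, so $\mathbb E[H^{-1}\mathbf 1_{\mathcal E}]$ is diagonal. By (5) and $\omega\le1/\ell$, its $j$-th entry is at most
$$\omega\,\mathbb E\big[q_j\,\mathbf 1\{\operatorname{tr}R_j\le\ell+2i+Km+1\}\big]\le\omega(\ell+2i+Km+1)\le K+4 .$$
Thus $\mathbb E[\|\bar x\|^2_{H^{-1}}\mathbf 1_{\mathcal E}]\le(K+4)\Phi$, and Markov's inequality finishes the proof. ∎

### C.2 Gaussian pencils: proof of Lemma 4

We use the following theorem of Bandeira, Boedihardjo and van Handel [15]. Let $Z=A_0+\sum_{i\ge1}g_iA_i$, where the $A_i$ are Hermitian $N\times N$ matrices and the $g_i$ are independent standard Gaussians. Let $Z_{\rm free}=A_0\otimes1+\sum_{i\ge1}A_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Then, with probability at least $1-e^{-x^2}$, every eigenvalue of $Z$ lies within
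$$C_0\big(\sqrt{v\sigma}\,(\log N)^{3/4}+vx\big)\tag{7}$$
of the spectrum of $Z_{\rm free}$, where $C_0$ is universal.

**The free model.** We may assume that $Q=\operatorname{diag}(Q_j)$. Write
$$X=\begin{bmatrix}0&Y^\top\\ Y&0\end{bmatrix}=\sum_ig_iA_i,\qquad\mathcal S(M):=\mathbb E[XMX],$$
with one term for each entry of $Y$. Direct computation gives
$$\mathcal S(I)=\operatorname{diag}(Q,\gamma I),\qquad\mathcal S^2(I)=\operatorname{diag}(\gamma Q,\gamma'I),\qquad\mathcal S^3(I)=\gamma'\,\mathcal S(I).$$
In particular, $P(z)=I+zX+z^2\mathcal S(I)$.

Realize $s_i=l_i+l_i^*$ by creation operators with $l_i^*l_j=\delta_{ij}$, and set $L=\sum_iA_i\otimes l_i$. Then $L^*(M\otimes1)L=\mathcal S(M)\otimes1$, and hence
$$P_{\rm free}(z)=I+z(L+L^*)+z^2L^*L=(I+zL^*)(I+zL).$$
For $j\ge1$, we also obtain
$$\|L^j\|^2=\|\mathcal S^j(I)\|\le2K(\gamma')^{\lfloor(j-1)/2\rfloor}.$$
On the disc $|z|\le\rho^{-1/4}$, we have $|z|^4\gamma'\le1/(1+\varepsilon)$. The Neumann series of both factors therefore converge, and $\|P_{\rm free}(z)^{-1}\|\le C_2/4$ for a constant $C_2=C_2(\rho,\varepsilon,K)$.

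**The norm bound.** Fix $z$ in the disc, and apply (7) to the Hermitian dilation $\begin{bmatrix}0&P(z)\\P(z)^*&0\end{bmatrix}$. Here $N=2(d+m)$ and $\sigma^2\le2K|z|^2$. The coefficient matrices have disjoint supports, so $v^2\le8|z|^2/m$. Take $x$ to be a small multiple of $\sqrt m$. If $m\ge C\log^3(2d)$, the smallest singular value of $P(z)$ is then at least $2/C_2$, with probability at least $1-e^{-cm}$.

By the Gaussian norm bound, $\|Y\|\le3+\sqrt K$ with probability at least $1-e^{-cm}$. On this event, $P$ is Lipschitz on the disc with a constant depending only on $\rho$ and $K$. A union bound over a net of constant size proves the first assertion.

**The trace.** The function $\varphi(u):=\frac1m\operatorname{tr}[P(z)^{-1}]_{22}$ depends only on $u=z^2$. On the event above, it is analytic and bounded by $C_2$ for $|u|\le\rho^{-1/2}$.

First fix $u\in[-1/(8K),0)$. Write $Y=GQ^{1/2}$, where $G$ has independent columns $G_j\sim\mathcal N(0,I_m/m)$. Then $\varphi=\frac1m\operatorname{tr}F^{-1}$, where
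$$F=c_0I+\sum_jc_jG_jG_j^\top,\qquad c_0=1-|u|\gamma\ge\frac78,\qquad c_j=\frac{|u|Q_j}{1-|u|Q_j}.$$
Note that $\frac1m\sum_{j\ge1}c_j\le\frac16$. Let $F_j$ omit the $j$-th term, and set $q_j=G_j^\top F_j^{-1}G_j$. For any fixed $\eta'>0$, the bound (1) and rank-one interlacing give $\max_j|q_j-\varphi|\le\eta'$ with probability at least $1-e^{-cm}$. Taking the trace of $FF^{-1}$ gives
$$1=c_0\varphi+\frac1m\sum_{j\ge1}\frac{c_jq_j}{1+c_jq_j}.$$
The function $x\mapsto c_0x+\frac1m\sum_{j\ge1}\frac{c_jx}{1+c_jx}$ has slope at least $7/8$ on $[0,\infty)$, and it equals $1$ at $x=1$. Its value at $\varphi$ is within $\eta'/6$ of $1$. Hence $|\varphi(u)-1|\le\eta'$.

To pass to $u=-1$, consider the analytic functions on $|u|<\rho^{-1/2}$ that are bounded by $C_2$. For every $\eta>0$ there is an integer $j_0$ with the following property: if such a function is within $1/j_0$ of $1$ at the points $-1/(8Kj)$ for $j\le j_0$, then it is within $\eta$ of $1$ at $-1$. Otherwise, Montel's theorem would give a limit that equals $1$ on a sequence accumulating at $0$ but differs from $1$ at $-1$, contradicting the identity theorem. A union bound over these $j_0$ points proves the second assertion. ∎
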